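# The Number of $\ell_p$ Regressions Needed for Least Absolute Deviation Regression and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation (LAD) regression, like other linear programs, is usually solved to high accuracy through a sequence of smooth surrogate regressions. For $n$ observations, interior point methods use $O(\sqrt n\log(n/\varepsilon))$ least squares fits. Adil, Bullins, Jambulapati and Sidford showed that an $\ell_p$ regression solver lowers the polynomial iteration count for other $\ell_s$ losses, and left open whether it does so for linear programming. We settle this question for deterministic black-box algorithms. Let $P=\max\{p,p/(p-1)\}\le n$ and $\varepsilon\le n^{-3}$. The optimal number of smoothed $\ell_p$ regressions for a $(1+\varepsilon)$-approximate LAD or Chebyshev fit is
$$\Theta\Big(\min\Big\{n,\ \sqrt{\tfrac{n\log P}{P}}\,\log\tfrac1\varepsilon\Big\}\Big),$$
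with absolute constants. Thus no fixed $p$ improves the exponent $1/2$. The upper bound comes from a new path-following method. The lower bound applies to every regular convex surrogate, separable or not, and depends only on the asymmetry of its Bregman divergence.

## 1 Introduction

Many estimators in machine learning minimize a piecewise linear loss. Examples include LAD regression, quantile regression and Chebyshev regression. A standard way to compute them is to replace the loss by a smooth surrogate, with weights and working responses built from the current fit, and to repeat. Iteratively reweighted least squares and interior point methods both have this form [6, 11], and their cost is governed by the number of surrogate problems.

With least squares surrogates, the best high-accuracy bound is of order $\sqrt n\log(1/\varepsilon)$ when the dimension is proportional to the sample size $n$ [12]. It is natural to try a stronger surrogate. For $2\le p<s$, Adil et al. [1] solve $\ell_s$ regression with $\widetilde O(n^{\nu/(1+\nu)})$ smoothed $\ell_p$ regressions, where $\nu=1/p-1/s$. This exponent tends to zero as $p$ grows. They name similar improvements for linear programming and interior point methods as an open direction.

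Both sides of this problem have an obstacle. An algorithm must enforce one-sided constraints with a symmetric loss. A lower bound must handle answers that depend nonlinearly on the query, so the usual Krylov subspace arguments are unavailable. We therefore ask: *how many $\ell_p$ regressions are needed to solve LAD regression, or a linear program, to high accuracy?*

We determine the answer up to constants for deterministic algorithms. Our contributions are as follows.

- We give Power-Loss Path Following (PLPF), which uses $O(\sqrt{n\log P/P}\,\log(n/\varepsilon))$ smoothed $\ell_p$ regressions (Theorem 1). Each iteration is a single regression, with no inner loop or line search.
- We measure the asymmetry of a convex surrogate by a number $\kappa\ge1$, and prove that $\Omega(\min\{n,\sqrt{n/\kappa}\log(1/\varepsilon)\})$ exact minimizations are necessary (Theorem 2). There is no span assumption and no limit on local computation.
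- We show that smoothed $\ell_p$ losses have $\kappa=O(P/\log P)$, so the two bounds match (Theorem 3). As a consequence, nearly $\sqrt n$ calls are needed to turn a constant-accuracy LAD solver into a high-accuracy one (Corollary 4).

Section 2 reviews earlier work. Section 3 defines the model and the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The vector $x_N$ keeps the coordinates in $N$, and $x_{-j}$ drops coordinate $j$. We put $[t]^a=\operatorname{sign}(t)|t|^a$ and $t^\pm=\max\{\pm t,0\}$. For convex $\varphi$, the conjugate is $\varphi^*$ and the Bregman divergence is $D_\varphi(x',x)=\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle$. Throughout, $1<p<\infty$ and $P=\max\{p,p/(p-1)\}$.

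## 2 Preliminaries and Related Works

### 2.1 Reductions Between Regression Problems

For $\ell_1$ and $\ell_\infty$ regression, path following has a logarithmic dependence on accuracy [12, 8]. Reweighting and ball acceleration improve the dependence on $n$ at the price of a polynomial dependence on $1/\varepsilon$ [6, 5]. For fixed $s\in(1,\infty)$, iterative refinement achieves both advantages [2]. Its bounds deteriorate as $s$ approaches $1$ or $\infty$, and those of [1] grow with $s$.

Smoothed $\ell_p$ subproblems do shorten interior point methods for unit-capacity maximum flow [7]. That analysis uses properties of graphs. Our lower bound shows that some such structure is needed. Table 1 compares the bounds for general matrices.

**Table 1.** Oracle calls for $(1+\varepsilon)$-approximate $\ell_1$ or $\ell_\infty$ regression with an $n\times d$ matrix.

| Work | Oracle | Number of calls |
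|---|---|---|
| [12] | least squares | $O(\sqrt n\log(n/\varepsilon))$ |
| [8], randomized | least squares | $\widetilde O(\sqrt d\log(1/\varepsilon))$ |
| [6] | least squares | $\widetilde O(n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ |
| This paper, $\varepsilon\le n^{-3}$ | smoothed $\ell_p$ | $\Theta(\min\{n,\sqrt{n\log P/P}\log(1/\varepsilon)\})$ |

### 2.2 Lower Bounds and Tools

The closest lower bounds are those for ball and $p$-norm proximal oracles [5, 1]. Their oracles optimize a hidden convex function near a query point. They do not cover algorithms that choose arbitrary losses on a hidden design matrix. Lower bounds for interior point methods [15, 3] restrict how the iterates move.

We use the resisting oracle method [10] and Minty's parametrization of a monotone graph [9]. Our asymmetry measure is a level-set variant of the symmetry coefficient in [4]. Our surrogate draws on the approximation of $1/x$ by sums of exponentials; see [14].

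Call a finite convex function *regular* if it is differentiable, strictly convex and superlinear. The conjugate of a regular function is regular, and their gradients are inverse to each other [13, §§13, 26].

**Definition 1.** For $\kappa\ge1$, a differentiable convex function $\varphi$ is *$\kappa$-balanced* if
$$D_\varphi(x-\delta/\kappa,\,x)\le D_\varphi(x+\delta,\,x)\qquad\text{for all }x,\delta .$$

Convex quadratics are $1$-balanced. By convexity, a $\kappa$-balanced function is also $\kappa'$-balanced for $\kappa'\ge\kappa$.

## 3 Problem and Algorithm

### 3.1 Problem Formulation

Let $X\in\mathbb R^{n\times d}$ have full column rank and column space $V$. Let $y\in\mathbb R^n$ and $q\in\{1,\infty\}$. The goal is to output $\widehat\beta$ with
$$\|y-X\widehat\beta\|_q\le(1+\varepsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\min_\beta\|y-X\beta\|_q. \tag{1}$$
The algorithm knows $y$ and $d$, and may perform any computation on real numbers. It learns about $X$ only through queries. A query is a product $Xb$, a product $X^\top z$, or a regression of the following kind.

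**Definition 2.** In a *smoothed $\ell_p$ query*, the algorithm chooses $k\ge0$ and a function on $\mathbb R^{n+k}$,
$$F(z)=\langle c,z\rangle+\|Az-a\|^2+\|Cz-b\|_p^p,\qquad \ker A\cap\ker C=\{0\}.$$
The oracle minimizes $F(X\beta,t)$ exactly over $\beta\in\mathbb R^d$ and $t\in\mathbb R^k$, and returns $\beta$ and $X\beta$.

This allows arbitrary weights, responses, combinations of rows and auxiliary variables. The minimizing $t$ can be computed from $X\beta$.

For the lower bound we allow more. In a *$\kappa$-balanced query*, the algorithm chooses any regular $\kappa$-balanced $\varphi:\mathbb R^n\to\mathbb R$, and receives the minimizer $\beta$ of $\varphi(X\beta)$ together with $X\beta$.

### 3.2 Proposed Algorithm

Put $m=2n$ and introduce the slack vector
$$s=\big(t-(y-X\beta),\ t+(y-X\beta)\big)\in\mathbb R^m .$$
Here $t$ ranges over $\mathbb R^n$ if $q=1$, and over multiples of $\mathbf 1$ if $q=\infty$. These vectors form an affine space $\mathcal S$ with direction $\mathcal L$. Problem (1) becomes the linear program
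$$\min\{\langle\mathbf 1,s\rangle: s\in\mathcal S,\ s\ge0\}. \tag{2}$$
Its value is $2\,\mathrm{OPT}$ for $q=1$ and $2n\,\mathrm{OPT}$ for $q=\infty$. Let $\mathcal R=\mathbf 1+\mathcal L^\perp$. For nonnegative $s\in\mathcal S$ and $r\in\mathcal R$, the suboptimality of $s$ is at most $\langle r,s\rangle$.

The central path of (2) is given by the hyperbolas $r_is_i=\mu$. Newton's method replaces each hyperbola by a line. We replace it by a curve whose integral is a linear function plus a constant number of $P$-th powers.

**Lemma 1.** There are absolute constants $K$ and $P_0$ with the following property. For $P\ge P_0$, put $a=P-1$, $H=P/(100\log P)$ and
$$G(x)=\sum_{k=0}^K\frac{4^k}{5^{k+1}}\Big[1-\frac{kx}{4a}\Big]^a+\Big[1-\frac{20(x+0.7)\log P}{a}\Big]^a,\qquad \omega(x)=\frac{G(x)-G(0)}{|G'(0)|}.$$
Then $H\ge1$, the function $\omega$ is strictly decreasing, $\omega(0)=0$, $\omega(-4/5)\ge8H$, and
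$$0\le(1+x)(1+\omega(x))-1\le-\tfrac12x\,\omega(x)\qquad(-4/5\le x\le3H). \tag{3}$$

Suppose first that $p\ge2$. Given $(r,s)$ and a new parameter $\mu'$, the update is
$$s'=\arg\min_{s'\in\mathcal S}\sum_{i=1}^m\Big(s_i'-\mu'\int_0^{s_i'/s_i-1}(1+\omega(x))\,dx\Big),\qquad r_i'=\frac{\mu'}{s_i}\Big(1+\omega\Big(\frac{s_i'}{s_i}-1\Big)\Big). \tag{4}$$
This is one smoothed $\ell_p$ query. Its optimality condition says that $r'\in\mathcal R$.

For $p<2$ we exchange the roles of $r$ and $s$. Let $E_i$ be an antiderivative of $u\mapsto-(\mu'/r_i)(1+\omega(u/r_i-1))$, and set
$$s'=\arg\min_{s'\in\mathcal S}\sum_{i=1}^m\big(s_i'+E_i^*(-s_i')\big),\qquad r_i'=(E_i^*)'(-s_i'). \tag{5}$$
Then $r'\in\mathcal R$ and $s_i'=(\mu'/r_i)(1+\omega(r_i'/r_i-1))$. The function $E_i$ is affine plus a sum of $P$-th powers. Hence $E_i^*$ is an infimal convolution of $p$-th powers with affine terms. With the summands as auxiliary variables, (5) is again one smoothed $\ell_p$ query.

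> **Algorithm 1: Power-Loss Path Following (PLPF)**, for $P_0\le P\le n$.
>
> 1. Compute $y_0$ and $(r,s,\mu)$ as described below. Put $\theta=\sqrt{H/(8m)}$.
> 2. While $2m\mu>\varepsilon\|y_0\|_\infty$: set $\mu'=\mu/(1+\theta)$, apply (4) or (5), and replace $(r,s,\mu)$ by $(r',s',\mu')$.
> 3. Return the coefficient vector $\beta$ belonging to $s$.

**Initialization.** One least squares query gives the initial $\beta$ and its residual $y_0$. If $y_0=0$, we stop. Otherwise we take $\mu=10m\|y_0\|_\infty$, $t=(\mu+\|y_0\|_\infty)\mathbf 1$ and $r=\mathbf 1$.

**Remark 1.** For $P<P_0$ we run the classical short-step method from the same point. It uses only least squares queries, which Definition 2 includes.

## 4 Main Theoretical Results

All results hold for both $q=1$ and $q=\infty$, and all implied constants are absolute.

### 4.1 Iteration Guarantee

**Theorem 1.** Let $P\le n$ and $0<\varepsilon\le1/2$. The algorithm of Section 3.2 solves (1) with
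$$O\Big(\sqrt{n\log P/P}\,\log(n/\varepsilon)\Big)$$
smoothed $\ell_p$ queries.

**Remark 2.** The analysis of an iteration uses only $\langle r'-r,s'-s\rangle=0$. It therefore applies to any linear program with $m\ge 2P$ inequalities and a well-centered starting pair, with its cost vector in place of $\mathbf 1$.

### 4.2 Optimality

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for $1\le\kappa\le cn$ and $0<\varepsilon\le n^{-3}$. Every deterministic algorithm that solves (1) using products and $\kappa$-balanced queries makes at least
$$c\,\min\big\{n,\ \sqrt{n/\kappa}\,\log(1/\varepsilon)\big\}$$
queries on some instance. The instance has $d=\lfloor n/2\rfloor$ and $X^\top X=I$.

**Lemma 2.** Every smoothed $\ell_p$ query is a $(24P/\log P)$-balanced query.

**Theorem 3.** Let $n$ exceed an absolute constant, $P\le n$ and $0<\varepsilon\le n^{-3}$. With smoothed $\ell_p$ queries, the optimal worst-case number of queries of a deterministic algorithm for (1) is
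$$\Theta\Big(\min\Big\{n,\ \sqrt{n\log P/P}\,\log(1/\varepsilon)\Big\}\Big).$$

**Remark 3.** Both regression problems are linear programs with $2n$ inequalities. Thus the polynomial gain of [1] has no deterministic black-box analogue for linear programming when $P=n^{o(1)}$. The lower bound also allows different exponents, above and below $2$, within a single query.

**Corollary 4.** There is an absolute constant $C$ such that the following holds for $C\log n/n\le\eta\le1$ and $\varepsilon\le n^{-3}$. Suppose an oracle solves $\ell_1$ and $\ell_\infty$ regression on $X$ within a factor $1+\eta$, for any responses and positive row weights. A deterministic algorithm that solves (1) with every such oracle needs
$$\Omega\big(\min\{n,\ \sqrt{\eta n/\log n}\,\log(1/\varepsilon)\}\big)$$
queries.

## 5 Conclusion

We determined how many smoothed $\ell_p$ regressions a deterministic algorithm needs for high-accuracy LAD and Chebyshev regression. Below the trivial bound $n$, the saving over least squares is a factor of order $\sqrt{P/\log P}$, and it is explained by the asymmetry of the surrogate. The lower bound does not cover randomized algorithms. Whether they can do better when $d$ is proportional to $n$ remains open.

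## Supplementary Material

### A. Proof of Lemma 1

Let $f$ be a strictly decreasing $C^2$ function with $f(0)=0$ and $f'(0)=-1$. Define
$$\gamma_f(x)=-\frac1x-\frac1{f(x)} .$$
For $x\ne0$, dividing (3) by $-x\omega(x)>0$ shows that it is equivalent to $1\le\gamma_\omega(x)\le3/2$. Taylor's formula gives
$$\gamma_f(x)=\frac{\int_0^1(1-u)f''(ux)\,du}{-f(x)/x}.$$
Also, $|f(x)|\ge|f(1)|$ for $x\ge1$. So, among normalized functions, $\gamma_f$ changes uniformly little if $f$ changes little in $C^2$ on a fixed interval $[b,1]$ and in supremum norm to the right of $1$. Convergence below is meant in this sense.

Since $e^{1/5}<5/4$, we may define, for $x\ge-4/5$,
$$f_\infty(x)=\sum_{k\ge0}\frac{4^k}{5^{k+1}}e^{-kx/4}-1=\frac1{5-4e^{-x/4}}-1 .$$
This function is normalized. With $z=x/4$,
$$\gamma_{f_\infty}(x)=1+\frac14\Big(\frac1{1-e^{-z}}-\frac1z\Big).$$
The expression in parentheses is the mean of the density proportional to $e^{zu}$ on $[0,1]$. It lies in $(0,1)$ and increases with $z$. Hence $\gamma_{f_\infty}$ maps $[-4/5,\infty)$ into a compact subset of $(1,3/2)$.

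The normalized partial sums $f_K$ converge to $f_\infty$. Fix $K$ so that $\gamma_{f_K}$ has the same property.

Now let $P\to\infty$. On $[-4/5,3H]$, each term $[1-kx/(4a)]^a$ converges to $e^{-kx/4}$. Let $W$ be the last term of $G$. It is nonnegative on this interval for large $P$.

On $[-2/3,3H]$, the function $W$ and its first two derivatives are $O(P^{-2/3}\log^2P)$. Thus $\omega$ converges to $f_K$ there, and (3) holds there for large $P$.

On $[-4/5,-2/3]$, we have $\omega\ge f_K-o(1)$ because $W\ge0$. This gives $\gamma_\omega\ge1$ for large $P$. Moreover, $\gamma_\omega\le-1/x\le3/2$.

Finally, $W(-4/5)=P^{2-o(1)}$, so $\omega(-4/5)\ge8H$ for large $P$. The other assertions are immediate. ∎

### B. Proof of Theorem 1

Let $P\ge P_0$. We show that the algorithm keeps $r$ and $s$ positive and maintains
$$b_i:=r_is_i/\mu-1\ge0,\qquad \sum_ib_i\le H/2 . \tag{6}$$
Initially $b_i\ge0$ and $\sum_ib_i=1/10$. Note that $\theta\le1/4$ and $2m\theta^2=H/4$.

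Consider update (4). The argument for (5) is identical after exchanging $r$ and $s$. Put $x_i=s_i'/s_i-1$, $\omega_i=\omega(x_i)$ and
$$\zeta_i=r_is_i/\mu'-1=\theta+(1+\theta)b_i\in[0,H].$$
The identity $\langle s'-s,r'-r\rangle=0$ reads $\sum_i(-x_i\omega_i)=\sum_i(-x_i\zeta_i)$. Every term on the left is nonnegative. We claim that
$$-x_i\zeta_i\le-\tfrac18x_i\omega_i+2\theta^2+(1+\theta)b_i .$$

- If $x_i\ge0$, the left side is nonpositive.
- If $x_i<-4/5$, then $\omega_i\ge8H\ge8\zeta_i$.
- If $-4/5\le x_i<0$, then (3) gives $\omega_i\ge|x_i|$. The claim follows from $\theta|x_i|\le x_i^2/8+2\theta^2$ and $|x_i|\le1$.

Summing gives $\frac78\sum_i(-x_i\omega_i)\le H/4+5H/8$, that is,
$$\sum_i(-x_i\omega_i)\le H. \tag{7}$$
This forces $x_i\ge-4/5$. It also forces $x_i\le3H$, because (3) gives $\omega(1)\le-2/5$. Hence $s'>0$, and (3) applies to
$$r_i's_i'/\mu'=(1+x_i)(1+\omega_i).$$
Together with (7), it gives $r'>0$ and (6) for the new iterate.

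By (6), $\langle r,s\rangle\le2m\mu$. Since $y_0$ is the least squares residual, $\|y_0\|_\infty\le\|y_0\|$ is at most the value of (2). The stopping rule therefore ensures (1). It is met after $O(\theta^{-1}\log(m/\varepsilon))$ iterations, which is the claimed bound.

For $P<P_0$, we use the following result [16, Chapter 5]. Suppose $r\in\mathcal R$ and $s\in\mathcal S$ are positive, and the vector $(mr_is_i/\langle r,s\rangle)_i$ is within Euclidean distance $0.4$ of $\mathbf 1$. Then one weighted least squares solve preserves these conditions and multiplies $\langle r,s\rangle$ by $1-0.4/\sqrt m$. Our initial pair qualifies, so $O(\sqrt n\log(n/\varepsilon))$ queries suffice. ∎

### C. Two Convexity Facts and the Proof of Lemma 2

**Fact 1.** Let $F\ge0$ be finite and convex with $F(0)=0$, and let $\ell>0$. If $\langle\xi,\delta\rangle\le\ell$ whenever $F(\delta)\le\ell$, then $F^*(\xi)\le\ell$.

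*Proof.* If $F(\delta)>\ell$, apply the hypothesis to $\ell\delta/F(\delta)$ to get $\langle\xi,\delta\rangle\le F(\delta)$. So $\langle\xi,\delta\rangle-F(\delta)\le\ell$ for all $\delta$. ∎

**Fact 2.** Let $\varphi$ be regular and $\kappa$-balanced. Let $M$ map a subspace $U$ linearly onto $\mathbb R^I$. Then $\Phi(z)=\min\{\varphi(v):v\in U,\ Mv=z\}$ is regular and $\kappa$-balanced. At the minimizer $v$,
$$\nabla\varphi(v)\in M^\top\nabla\Phi(z)+U^\perp .$$

*Proof.* Strict convexity and superlinearity are inherited. Let $M^-$ be a linear right inverse of $M$ with values in $U$. The convex function $\delta\mapsto\Phi(z+\delta)$ is touched from above at $0$ by $\delta\mapsto\varphi(v+M^-\delta)$, so it is differentiable there. The displayed relation is the Lagrange condition. It implies
$$D_\Phi(z+\delta,z)=\min\{D_\varphi(v+h,v):h\in U,\ Mh=\delta\}.$$
Replacing $h$ by $-h/\kappa$ proves balance. ∎

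**Proof of Lemma 2.** Balance is preserved by sums, positive multiples and affine substitutions. Fact 2 removes the auxiliary variables. It remains to treat $|x|^p$.

Let $p\ge2$ and $\kappa=12p/\log p$. The base point $0$ is trivial, and by scaling we may take the base point $1$. Put $D(t)=|1+t|^p-1-pt$. For $t>0$ we have $D''(-t)\le D''(t)$, and hence $D(-t/\kappa)\le D(t)$. It remains to show $D(t/\kappa)\le D(-t)$.

If $t\ge3$, then $D(t/\kappa)\le(1+t/3)^p-1\le(t-1)^p-1\le D(-t)$.

Let $0<t\le3$. Since $D''\ge p^2/(2e)$ on $[-1/p,0]$, convexity gives
$$D(-t)\ge\frac{\min\{p^2t^2,pt\}}{11}\ge\frac{p^2t^2}{33p}.$$
On the other side,
$$D(t/\kappa)\le\frac{p^2t^2}{2\kappa^2}e^{pt/\kappa}\le\frac{p^2t^2\,p^{1/4}}{2\kappa^2}.$$
The comparison follows from $33p^{5/4}\le2\kappa^2$, which holds because $\log^2p\le p^{3/4}$.

For $p<2$, the function $|x|^p$ is a multiple of the conjugate of $|x|^P$. So it suffices to show that conjugation at most doubles $\kappa$. Let $\psi(\delta)=D_\varphi(x+\delta,x)$ for a regular $\kappa$-balanced $\varphi$. Then $\psi^*$ is the Bregman divergence of $\varphi^*$ based at $\nabla\varphi(x)$.

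Take $\xi\ne0$ and $\ell=\psi^*(\xi)$. If $\psi(\delta)\le\ell$, then $\psi(-\delta/\kappa)\le\ell$, and Fenchel's inequality gives $\langle\xi,-\delta/\kappa\rangle\le2\ell$. Fact 1 now yields $\psi^*(-\xi/(2\kappa))\le\psi^*(\xi)$. ∎

### D. The Key Lemma

A regression answer is a point orthogonal to its own gradient. We show that such a point can be chosen so that it and its gradient each have a large positive and a large negative entry.

**Lemma 3.** Let $\Phi:\mathbb R^I\to\mathbb R$ be regular and $\kappa$-balanced, with $\nabla\Phi(0)\ne0$. Let $J\subseteq I$ have at least $10^5\kappa$ elements. There are a point $z$, with $w=\nabla\Phi(z)$, and distinct $j_1,\dots,j_4\in J$ such that
$$\langle z,w\rangle=0,\qquad z_{j_1}>0>z_{j_2},\qquad w_{j_3}>0>w_{j_4}.$$
Moreover, with $N=I\setminus\{j_1,\dots,j_4\}$,
$$\|z_N\|\le640\sqrt\kappa\,\min\{|z_{j_1}|,|z_{j_2}|\},\qquad \|w_N\|\le640\sqrt\kappa\,\min\{|w_{j_3}|,|w_{j_4}|\}.$$

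*Proof.* Put $\ell=1/50$ and $h=1/(40\sqrt\kappa)$.

**Step 1: a family of base points.** For $\lambda>0$, let $z^\lambda$ minimize $\Phi(z)+\frac\lambda2\|z\|^2$. Then $w^\lambda:=\nabla\Phi(z^\lambda)=-\lambda z^\lambda$, and $\rho:=\|z^\lambda\|>0$. Put $\hat z=z^\lambda/\rho$ and
$$\psi(\delta)=\frac{D_\Phi(z^\lambda+\rho\delta,z^\lambda)}{\lambda\rho^2},\qquad\text{so that}\qquad \psi^*(\xi)=\frac{D_{\Phi^*}(w^\lambda+\lambda\rho\xi,w^\lambda)}{\lambda\rho^2}.$$
The pairs $(z,\nabla\Phi(z))$ are exactly
$$z=\rho(\hat z+\Delta),\qquad w=\lambda\rho(-\hat z+\Omega),\qquad \Omega=\nabla\psi(\Delta). \tag{8}$$

Call $j$ *primal* if, for each sign, there is a *test vector* $\delta$ with
$$\delta_j=\pm5h,\qquad F_j(\delta):=\psi(\delta)+\tfrac12\|\delta_{-j}\|^2\le\ell .$$
Call $j$ *dual* if the same holds with $\psi^*$ in place of $\psi$. Every test vector satisfies $\|\delta_{-j}\|\le1/5$.

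Each $j$ is primal or dual. To see this, suppose $j$ is not primal. The set $\{F_j\le\ell\}$ is convex and contains $0$, so on this set either $\delta_j<5h$ throughout or $\delta_j>-5h$ throughout. By balance, $|\delta_j|\le5h\kappa$ on it. As $25h^2\kappa\le\ell$, Fact 1 gives $F_j^*(\pm5he_j)\le\ell$. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, so
$$F_j^*(te_j)=\min\{\psi^*(\xi)+\tfrac12\|\xi_{-j}\|^2:\xi_j=t\}.$$
Thus $j$ is dual.

**Step 2: choice of $\lambda$ and of the four indices.** Test vectors are bounded, and $\psi$ and $\psi^*$ are jointly continuous in $\lambda$ and their argument. Hence being primal and being dual are closed conditions on $\lambda\in(0,\infty)$.

As $\lambda\to0$, the point $z^\lambda$ tends to the minimizer of $\Phi$, which is nonzero. So $\rho$ has a positive limit and $\lambda\rho^2\to0$. By strict convexity of $\Phi$, no index is primal for small $\lambda$.

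As $\lambda\to\infty$, we have $w^\lambda\to\nabla\Phi(0)\ne0$. So $\lambda\rho$ has a positive limit and $\lambda\rho^2\to0$. By strict convexity of $\Phi^*$, no index is dual for large $\lambda$.

Consider the set of $\lambda$ at which at least half of $J$ is primal, and the set at which at least half is dual. These sets are closed and nonempty, and they cover $(0,\infty)$. By connectedness they intersect. Fix $\lambda$ in the intersection, and fix the test vectors.

Draw $j_1,j_2$ uniformly from the primal indices in $J$, and $j_3,j_4$ uniformly from the dual ones, all independently. At most $4/h^2$ indices have $|\hat z_j|>h/2$. The two test vectors of an index exceed $h$ in absolute value on at most $1+4\ell/h^2$ coordinates, one of which is the index itself. We have
$$\frac{16/h^2+12(1+4\ell/h^2)}{|J|/2}<1 .$$
So we can choose four distinct indices with $|\hat z_{j_i}|\le h/2$, such that the test vectors of each are at most $h$ in absolute value at the other three. Rename them $1,2,3,4$.

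**Step 3: a path of candidate answers.** For $\tau\ge1$, let $\Delta$ minimize
$$\psi(\Delta)+\tfrac12\|\Delta_N\|^2-\tau h(\Delta_3-\Delta_4)\qquad\text{subject to }\Delta_1=\tau h,\ \Delta_2=-\tau h .$$
The minimizer is unique and continuous in $\tau$. For $\Omega=\nabla\psi(\Delta)$, optimality gives
$$\Omega_3=\tau h,\qquad\Omega_4=-\tau h,\qquad\Omega_N=-\Delta_N .$$
Define
$$L=\langle\Delta,\Omega\rangle=\psi(\Delta)+\psi^*(\Omega)\ge0,\qquad M=\|\Delta_N\|,\qquad Z=h\big(|\Omega_1|+|\Omega_2|+|\Delta_3|+|\Delta_4|\big).$$
Splitting $\langle\Delta,\Omega\rangle$ by coordinates gives
$$L+M^2\le\tau Z. \tag{9}$$

Apply Fenchel's inequality to $\Omega$ and the test vector of index $1$ that has the sign of $\Omega_1$. This gives
$$5h|\Omega_1|\le\ell+\psi^*(\Omega)+h|\Omega_2|+2\tau h^2+M/5 .$$
The same holds with $1$ and $2$ exchanged. The dual test vectors give the corresponding bounds on $|\Delta_3|$ and $|\Delta_4|$, with $\psi(\Delta)$ in place of $\psi^*(\Omega)$. Adding the four bounds, we get
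$$Z\le\ell+L/2+M/5+2\tau h^2. \tag{10}$$
By (8) and the choice of the four indices,
$$\frac{\langle z,w\rangle}{\lambda\rho^2}=-1+L+\langle\hat z,\Omega-\Delta\rangle,\qquad |\langle\hat z,\Omega-\Delta\rangle|\le2M+Z+2\tau h^2. \tag{11}$$

At $\tau=1$, combine (9), (10) and $M/5\le M^2/2+\ell$. This gives $L+M^2\le4\ell+4h^2\le0.09$. Hence $M\le0.3$ and $Z\le0.13$, and (11) shows that $\langle z,w\rangle<0$.

As $\tau\to\infty$, we have $\|z\|\to\infty$, so $\langle z,w\rangle\ge\Phi(z)-\Phi(0)\to\infty$. Fix $\tau>1$ with $\langle z,w\rangle=0$.

**Step 4: the remaining coordinates stay small.** At this $\tau$, (10) and (11) give
$$L\le1.02+2.2M+L/2+4\tau h^2,\qquad\text{hence}\qquad L\le3\tau+5M .$$
Mark the quantities at parameter $1$ by a bar. On each of the four chosen coordinates, either $\Delta-\tau\bar\Delta$ or $\Omega-\tau\bar\Omega$ vanishes. Monotonicity of $\nabla\psi$ gives $\langle\Delta,\bar\Omega\rangle+\langle\bar\Delta,\Omega\rangle\le L+\bar L$. Therefore
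$$\|\Delta_N-\tau\bar\Delta_N\|^2=-\langle\Delta-\tau\bar\Delta,\Omega-\tau\bar\Omega\rangle\le-L-\tau^2\bar L+\tau(L+\bar L)\le\tau L .$$
So $M\le0.3\tau+\sqrt{\tau(3\tau+5M)}$, which implies $M\le7\tau$. By (8),
$$\|z_N\|\le8\tau\rho,\qquad z_1,\,-z_2\ge\tau\rho h/2,\qquad \|w_N\|\le8\tau\lambda\rho,\qquad w_3,\,-w_4\ge\tau\lambda\rho h/2 .$$
Since $16/h=640\sqrt\kappa$, the lemma follows. ∎

### E. Proof of Theorem 2

Let $d=\lfloor n/2\rfloor$. For small $c$ we have $d\ge2\cdot10^5\kappa$. Append the query $X\widehat\beta$ to the algorithm, and suppose it then makes at most $T\le d/20$ queries. Put
$$R=d\exp\big(5120\,T\sqrt{\kappa/d}\big).$$
We construct an instance on which its approximation ratio exceeds $1+R^{-2}$.

**The state.** The adversary keeps orthogonal subspaces $\mathcal A,\mathcal B\subseteq\mathbb R^n$, and promises that $\mathcal A\subseteq V\subseteq\mathcal B^\perp$. It also keeps a set $I\subseteq\{1,\dots,d\}$ containing $1$, and vectors $f_j,g_j$ for $j\in I$, with
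$$f_j\perp\mathcal B,\qquad g_j\perp\mathcal A,\qquad \langle f_i,g_j\rangle=\mathbb 1\{i=j\}. \tag{12}$$
Initially $I=\{1,\dots,d\}$, $\mathcal A=\{0\}$ and $g_j=e_j$. The remaining initial data are:

- For $q=1$: $f_j=e_j-e_n$, $\mathcal B=\operatorname{span}(\mathbf 1)$ and $y=e_1-Re_n$.
- For $q=\infty$: $f_j=e_j$, $\mathcal B=\{0\}$ and $y=\mathbf 1+(2/R)e_1$.

Each later $f_j$ is a nonnegative combination of the initial $f$'s, with coefficient vector $a_j\in\mathbb R^d$. Each later $g_j$ likewise has a nonnegative coefficient vector $b_j$. Write
$$R_f=\sum_{j\in I}\|a_j\|_1,\qquad R_g=\sum_{j\in I}\|b_j\|_1 .$$
Both start at $d$.

**Answering a query $\varphi$.** Define
$$\Phi(z)=\min\{\varphi(v):v\perp\mathcal B,\ \langle v,g_j\rangle=z_j\text{ for all }j\in I\}.$$
The constraints are met by $\sum_jz_jf_j$, so Fact 2 applies. Let $v$ be the minimizer, $u=\nabla\varphi(v)$ and $w=\nabla\Phi(z)$. Then $u\in\sum_jw_jg_j+\mathcal B$. By (12),
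$$u\perp\mathcal A,\qquad\langle u,f_j\rangle=w_j,\qquad\langle u,v\rangle=\langle z,w\rangle .$$
Whenever $\langle z,w\rangle=0$, the adversary may therefore answer $v$, add $v$ to $\mathcal A$ and add $u$ to $\mathcal B$. The two subspaces remain orthogonal. The vector $v$ minimizes $\varphi$ on every subspace between the new $\mathcal A$ and the new $\mathcal B^\perp$.

If $\nabla\Phi(0)=0$, take $z=0$. Then (12) still holds.

Otherwise, let $J$ consist of the indices $j\in I\setminus\{1\}$ with $\|a_j\|_1\le8R_f/d$ and $\|b_j\|_1\le8R_g/d$. Each query removes at most four indices from $I$, so
$$|J|\ge d-4T-1-d/4\ge d/2 .$$
Take $z$, $j_1,\dots,j_4$ and $N$ from Lemma 3. Replace $I$ by $N$, and for $j\in N$ set
$$g_j\leftarrow g_j+\frac{z_j^-}{|z_{j_1}|}g_{j_1}+\frac{z_j^+}{|z_{j_2}|}g_{j_2},\qquad f_j\leftarrow f_j+\frac{w_j^-}{|w_{j_3}|}f_{j_3}+\frac{w_j^+}{|w_{j_4}|}f_{j_4}.$$
The new $g_j$ is orthogonal to $v$, and the new $f_j$ is orthogonal to $u$. Since the four indices are distinct, (12) is preserved.

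All added coefficients are nonnegative. By Lemma 3 and Cauchy–Schwarz, they sum to at most $640\sqrt{\kappa d}$ on each side. So $R_f$ and $R_g$ each grow by a factor of at most $1+5120\sqrt{\kappa/d}$.

**Coefficients and products.** The adversary also keeps an isometry $X_0$ from a subspace of $\mathbb R^d$ onto $\mathcal A$. When an answer $v$ enlarges $\mathcal A$, it extends $X_0$ by one dimension. It reports $\beta=X_0^{-1}v$.

Suppose the query is $Xb$ and $b$ lies outside the domain of $X_0$. The adversary picks a unit vector orthogonal to $\mathcal A$, $\mathcal B$ and all $g_j$, which exists because $d+2T+1<n$. It adds this vector to $\mathcal A$ and uses it to extend $X_0$ to $b$. This preserves (12). In either case it returns $X_0b$.

The final matrix will satisfy $X^\top X=I$. So a query $X^\top z$ is answered by the coefficient vector for the query $\varphi(v)=\|v-z\|^2$.

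**The final instance.** At the end, $\dim\mathcal A\le T$ and $\dim\mathcal B\le T+1$. Choose a $d$-dimensional subspace $V$ with
$$\mathcal A+\operatorname{span}(f_1)\subseteq V\subseteq\mathcal B^\perp,$$
and extend $X_0$ to an isometry $X$ onto $V$. Every answer is correct for this $X$.

The output $\widehat v=X\widehat\beta$ lies in $\mathcal A$, so $\widehat v\perp g_1$. Pad $a_1$ and $b_1$ with zeros to length $n$, so that $g_1=b_1$. Both vectors are nonnegative and have $\ell_1$ norm at most $R$. Both have first coordinate $1$, because index $1$ never belongs to $J$.

*Case $q=1$.* The vector $f_1-y=(a_1-e_1)+(R-\|a_1\|_1)e_n$ is nonnegative and has sum $R-1$. Hence $\mathrm{OPT}\le R-1$. The vector $u=\mathbf 1-(2/R)b_1$ satisfies $\|u\|_\infty\le1$ and $u\perp\widehat v$. Therefore
$$\|\widehat v-y\|_1\ge-\langle u,y\rangle=R-1+2/R .$$

*Case $q=\infty$.* Here $\mathrm{OPT}\le\|y-(2/R)a_1\|_\infty\le1$, whereas
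$$\|y-\widehat v\|_\infty\ge\frac{\langle y,b_1\rangle}{\|b_1\|_1}\ge1+\frac2{R^2}.$$

In both cases, (1) fails if $\varepsilon\le R^{-2}$. A correct algorithm must therefore have
$$T>\min\Big\{\frac d{20},\ \frac{\sqrt{d/\kappa}}{10240}\log\frac1{\varepsilon d^2}\Big\}.$$
For $\varepsilon\le n^{-3}$, the logarithm is at least $\frac13\log(1/\varepsilon)$. For small $c$, the right side is at least $2$, which absorbs the appended query. ∎

### F. Proofs of Theorem 3 and Corollary 4

**Theorem 3.** The least squares fits of $e_1,\dots,e_n$, with their coefficients, determine $X$. So $n$ queries always suffice, and Theorem 1 gives the other upper bound. For large $n$ and $P\le n$, we have $24P/\log P\le cn$. Lemma 2 and Theorem 2 then give the lower bound. ∎

**Corollary 4.** Let $P=2\log n/\eta$. On $\mathbb R^n$, the norms $\ell_P$ and $\ell_\infty$ differ by a factor of at most $n^{1/P}=e^{\eta/2}\le1+\eta$. The same holds for $\ell_{P/(P-1)}$ and $\ell_1$. Exact regression in these two norms is therefore a valid oracle.

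By Lemma 2, its queries are $O(\log n/\eta)$-balanced. For large $C$, this parameter is at most $cn$, and Theorem 2 applies. ∎
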